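# Eigenvalues of Szegő Dictionaries with Equidistributed or Random Nodes: The Transition at $\sqrt N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the Gram matrix of $N$ normalized Szegő kernels. For nodes on a polar grid and fixed $k$, Qian, Li and Mai obtained $\lambda_k\sim 2N/(4k^2-1)$. We remove the grid and the rotational symmetry, and we let $k$ grow. Suppose that the nodes follow a continuous positive density on all scales much larger than $N^{-1/2}$. Then the corresponding power law holds uniformly for $k=o(\sqrt N)$. Under an additional separation condition, we find the exact asymptotics of $\log\lambda_k$ when $k\gg\sqrt N$ and $k/N$ stays away from $1$. For independent random nodes we cover all indices, with a universal limit profile at $k\asymp\sqrt N$. We also prove that no configuration of nodes obeys the law $2N/(4k^2-1)$ to within $50\%$ for all indices up to some $K\ge 8\pi\sqrt N$.

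*Keywords:* Hardy space; Szegő kernel; singular value; Green energy; random dictionary.

*AMS Subject Classification:* 30H10, 15A18, 31A15, 60B20

## 1. Introduction

The singular values of a redundant dictionary determine how many independent directions it offers at a given precision. In the Hardy space $H^2$ of the unit disk $\mathbb D$, the natural atoms are the normalized Szegő kernels

$$d_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D. \tag{1.1}$$

Nodes $a_1,\dots,a_N$ give a finite dictionary. Its squared singular values are the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $H=(\langle d_{a_j},d_{a_i}\rangle)$.

Qian, Li and Mai [12, Theorem 3.2] take the $N=N_1N_2$ nodes $(p/N_1)e^{2\pi iq/N_2}$, $0\le p<N_1$, $0\le q<N_2$. Their result is that, for each fixed $k$,

$$\frac{\lambda_k}{N}\to\frac{2}{4k^2-1}\qquad(N_1,N_2\to\infty). \tag{1.2}$$

Their argument depends on the circulant structure of the grid.

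Three other lines of work bear on the problem. Parfenov [10] and Pushnitski [11] proved Weyl laws for continuous analogues of $H$. Lemma 2.3 below is a law of their type, and we do not claim it as new.

For random nodes, convergence at a fixed index goes back to Koltchinskii and Giné [9], and relative error bounds appear in Refs. 1 and 14. The bound for bounded vectors in [1, Theorem 9], applied to the first $k$ Taylor coefficients of $d_a$, requires $N\gg k^2\log k$. Such bounds concern the range in which the matrix still follows the continuous operator.

Small singular values of Cauchy-like matrices are bounded above by Zolotarev numbers [3]. For discrete sets and degree proportional to $N$, Beckermann and Gryson [2] describe these numbers by a constrained energy problem, of the kind introduced by Rakhmanov [13] and Dragnev and Saff [5]. We borrow this kind of problem. We also borrow the interpretation of Cauchy determinants as a Coulomb gas near a conductor [6, 15]. The difficulty here is that for $k=o(N)$ the relevant nodes lie in a shrinking layer at the unit circle, where the kernel is singular.

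We determine how far (1.2) extends and what replaces it afterwards. For example, let the nodes be independent, with uniform radius and uniform angle. Then, almost surely,

$$\begin{aligned}
\lambda_k&\sim \frac{2N}{4k^2-1}&&\text{if } k=o(\sqrt N),\\
\lambda_k&\to\Lambda(x)&&\text{if } k/\sqrt N\to x\in(0,\infty),\\
\log\frac1{\lambda_k}&\sim 2k+2(N-k)\log\Big(1-\frac kN\Big)&&\text{if } k/\sqrt N\to\infty,\ k\le N.
\end{aligned} \tag{1.3}$$

Each line has a version for nonradial continuous positive densities. The first and third also hold for deterministic nodes, under the hypotheses and in the ranges of Theorem 3.2. The function $\Lambda$ does not depend on the density. We find its behavior at both ends, but not a closed formula. Theorem 3.3 shows that no choice of nodes extends the first line beyond the order $\sqrt N$.

Section 2 fixes the hypotheses and collects lemmas. Section 3 contains the deterministic theorems, and Sec. 4 gives examples. Random dictionaries are treated in Sec. 5.

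## 2. Preliminaries and Notations

Write $a=(1-y)e^{i\theta}$, $y=y(a)$, and $\Omega_h=\{a\in\mathbb D:y\le h\}$. Nodes are counted with multiplicity, and a node at the origin is also assigned an angle. Fix a probability measure and an associated constant,

$$d\sigma=w(y,\theta)\,dy\,\frac{d\theta}{2\pi},\qquad \kappa=\int_0^{2\pi}\sqrt{w_0(\theta)}\,\frac{d\theta}{2\pi},\qquad w_0=w(0,\cdot). \tag{2.1}$$

Throughout, $w$ is continuous on $[0,1]\times(\mathbb R/2\pi\mathbb Z)$ and positive for $y<1$. The measure with $w\equiv1$ is denoted by $\sigma_0$. Constants $C$ depend only on $w$ unless stated otherwise.

Let $A_N$ be a family of $N$ nodes with empirical probability measure $\sigma_N$, where $N\to\infty$ along some sequence. Cut the disk into $n$ *rows* $\{(p-1)/n<y\le p/n\}$, and cut each row into $n$ *cells* $Q$ of equal angle. Put

$$\Delta_N(n)=\max_{\text{rows}}\ n\sum_{Q\subset\text{row}}|\sigma_N(Q)-\sigma(Q)|. \tag{2.2}$$

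Given a *resolution* $R=R_N\to\infty$ with $R\le\sqrt N$, we consider two conditions.

**(C1) Equidistribution.** $\Delta_N(n_N)\to0$ whenever $n_N=o(R)$.

**(C2) Separation of most nodes.** For each $\eta>0$ there are a constant $C_\eta$ and subfamilies $A_N'\subset A_N$ such that:

- for all $t>0$, each member of $A'_N$ has at most $C_\eta Nt(t+1/R)$ other members within Euclidean distance $t$;
- $\limsup\,|(A_N\setminus A_N')\cap\Omega_{h_N}|/(Nh_N)\le\eta$ whenever $h_NR\to\infty$.

If $h=h_N$ is bounded and $hR\to\infty$, then $n=\lceil\sqrt{R/h}\,\rceil$ satisfies $nh\to\infty$ and $n=o(R)$. Under (C1) each row then has $\sigma_N$-mass at most $C/n$. Hence, for large $N$,

$$\sigma_N(\Omega_u)\le Cu\qquad\text{for all }u\ge h. \tag{2.3}$$

Let $p_a$ be the orthogonal projection onto $d_a$. For a finite positive measure $\nu$ on $\mathbb D$, set

$$T_\nu=\int p_a\,d\nu(a),\qquad P(\nu)=\log\det(I+T_\nu). \tag{2.4}$$

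The matrix $H$ and the operator $NT_{\sigma_N}$ have the same nonzero eigenvalues. Let $\mu_1\ge\mu_2\ge\dots>0$ be the eigenvalues of $T_\sigma$. We have $\langle T_\nu z^j,z^j\rangle=\int(1-|a|^2)|a|^{2j}d\nu$, and $T_\nu$ is diagonal when $\nu$ is radial. In particular $\mu_k=2/(4k^2-1)$ for $\sigma_0$.

Put $\rho(a,b)=|a-b|/|1-\bar ab|$ and $g=-\log\rho$. The trace norm of $p_a-p_b$ is $2\rho(a,b)$, and $\rho(a,b)\le|a-b|/y(a)$. If $a,b\in\Omega_h$ have angular distance $u$, then $|1-\bar ab|$ is at least an absolute multiple of $u$. Therefore

$$|\langle d_a,d_b\rangle|^2=1-\rho(a,b)^2\le \frac{Ch^2}{h^2+u^2}. \tag{2.5}$$

Divide the disk into $m$ equal sectors. The angles $\theta$ for which $\theta$ and $\theta+u$ lie in different sectors have measure at most $\min(2\pi,m|u|)$. Integrating (2.5) gives

$$\iint_{\substack{a,b\in\Omega_h\\ \text{in different sectors}}}|\langle d_a,d_b\rangle|^2\,d\sigma\,d\sigma\le Cmh^4\log\Big(2+\frac1{mh}\Big). \tag{2.6}$$

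For a subfamily $S\subset A_N$, let $\mathcal E(S)$ be the sum of $g(a_i,a_j)$ over ordered pairs $i\ne j$ in $S$. By Cauchy's determinant formula, the corresponding principal minor of $H$ is $e^{-\mathcal E(S)}$. Thus

$$\det(I+tH)=\sum_{S\subset A_N}t^{|S|}e^{-\mathcal E(S)}. \tag{2.7}$$

We shall often use $\int_0^\infty\log(1+B/x^2)\,dx=\pi\sqrt B$.

**Lemma 2.1.** *The functional $P$ is monotone and subadditive. It also has the following properties.*

(i) *If $\nu_q$ are the restrictions of $\nu$ to the sets of a finite partition, then*
$$0\le\sum_qP(\nu_q)-P(\nu)\le\frac12\sum_{p\ne q}\iint|\langle d_a,d_b\rangle|^2d\nu_p\,d\nu_q.$$

(ii) *Suppose $h>0$, $\nu(\Omega_h)=0$ and $\nu(\Omega_u)\le Bu$ for all $u>0$. Then*
$$P(\nu)\le\sqrt B\,\omega(h\sqrt B),\qquad P(e^s\nu)\le C\sqrt B+\frac{s^2}{2h}\quad(s\ge0),$$
*where $\omega$ is a fixed function decreasing to $0$ at infinity.*

**Proof.** Monotonicity is clear. For positive trace class operators $X,Y$,
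$$\det(I+X+Y)=\det(I+X)\det\big(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\big).$$
This gives subadditivity.

(i) Let $G$ be the operator on $L^2(\nu)$ with kernel $\langle d_b,d_a\rangle$. It has the same nonzero eigenvalues as $T_\nu$. Let $G_0$ be its block diagonal part and $X=G-G_0$. The function $u\mapsto\log\det(I+G_0+uX)$ has derivative zero at $0$. Since $G_0+uX\ge0$ for $u\in[0,1]$, its second derivative there is at least $-\|X\|_{HS}^2$. Taylor's formula gives (i).

(ii) With $x=j+1$,
$$\langle T_\nu z^j,z^j\rangle\le 2e^2e^{-hx}\int ye^{-xy}d\nu\le C_0Be^{-hx}x^{-2},$$
where $C_0$ is absolute. Hadamard's inequality yields
$$P(e^s\nu)\le\int_0^\infty\log\big(1+C_0Be^{s-hx}x^{-2}\big)dx .$$
The first bound follows with $\omega(L)=\int_0^\infty\log(1+C_0e^{-Lx}x^{-2})dx$. For the second, bound the integrand by $\log(1+C_0Bx^{-2})+(s-hx)_+$. □

**Lemma 2.2.** *Let $\xi_j$ be positive measures on $(0,\infty)$. Suppose that $\int\log(1+t\lambda)\,d\xi_j\to\varphi(t)\le C\sqrt t$ for every $t>0$. Then there is a measure $\xi$, determined by $\varphi$, with $\int\log(1+t\lambda)\,d\xi=\varphi(t)$. Moreover $\xi_j((\lambda,\infty))\to\xi((\lambda,\infty))$ whenever $\lambda>0$ is not an atom of $\xi$.*

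**Proof.** For $\lambda\le\delta$ we have $\log(1+\lambda)\le2\delta\log(1+\lambda/\delta)$. For $\lambda\ge\delta^{-2}$ we have $\log(1+\lambda)\le2\log(1+\delta\lambda)$. So the measures $\log(1+\lambda)d\xi_j$ have asymptotic mass $O(\sqrt\delta)$ outside $[\delta,\delta^{-2}]$, and they are tight.

The ratio $\log(1+t\lambda)/\log(1+\lambda)$ is bounded and continuous. Hence every subsequential limit gives a measure $\xi$ with transform $\varphi$. Finally, $\varphi'(t)=\int(t+1/\lambda)^{-1}d\xi$ is a Stieltjes transform, which determines $\xi$. □

**Lemma 2.3.** *We have $P(t\sigma)\sim\pi\kappa\sqrt{t/2}$ as $t\to\infty$, and $\mu_k\sim\kappa^2/(2k^2)$.*

**Proof.** For $\sigma_0$ both statements follow from the explicit eigenvalues.

Fix $m$ equal sectors $\Sigma_q$ and put $h=L/\sqrt t$. By Lemma 2.1(ii), restricting a measure $\nu\le Ct\sigma_0$ to $\Omega_h$ changes $P(\nu)$ by at most $C\sqrt t\,\omega(L)$. By Lemma 2.1(i) and (2.6), splitting $t\sigma|_{\Omega_h}$ into sectors costs $O(\log t)$ for fixed $m,L$. Letting $t\to\infty$ and then $L\to\infty$, we get
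$$P(t\sigma)=\sum_qP(t\sigma|_{\Sigma_q})+o(\sqrt t).$$

For $\sigma_0$, rotation invariance now gives $P(t\sigma_0|_{\Sigma_q})\sim(\pi/m)\sqrt{t/2}$. On $\Sigma_q\cap\Omega_h$, the measure $\sigma$ lies between $(\inf_{\Sigma_q}w_0-o(1))\sigma_0$ and $(\sup_{\Sigma_q}w_0+o(1))\sigma_0$. By monotonicity and the same truncation bound, all limit points of $P(t\sigma)/(\pi\sqrt{t/2})$ lie between the lower and upper Riemann sums for $\kappa$. Let $m\to\infty$.

For the second statement, apply Lemma 2.2 to $\tau^{-1/2}\sum_k\delta_{\tau\mu_k}$ as $\tau\to\infty$. The limit is the image of Lebesgue measure on $(0,\infty)$ under $x\mapsto\kappa^2/(2x^2)$. □

Next we introduce the energy problem. Put $U^\nu=\int g(\cdot,b)\,d\nu(b)$ and $\mathcal I(\nu)=\int U^\nu d\nu$. Define $\mathcal I_M$ in the same way from $g_M=\min(g,M)$. Jensen's formula gives

$$\int_0^{2\pi} g(a,re^{i\theta})\frac{d\theta}{2\pi}=\log\frac1{\max(|a|,r)}. \tag{2.8}$$

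It follows that $U^\sigma\le Cy$ and $\mathcal I(\sigma|_{\Omega_h})\le Ch^3$.

If $\rho(a,b)<u\le1/2$, then $|a-b|\le4u\,y(a)$. Estimate the measure of this disk by its area when $y(a)\le1/6$, and by its radial width otherwise. For $u\le 1/2$ and $M\ge1$, we obtain

$$\sigma\{\rho(a,\cdot)<u\}\le Cu\,y(a)^2,\qquad\int(g(a,b)-M)_+\,d\sigma(b)\le Ce^{-M}y(a)^2. \tag{2.9}$$

Thus $U^\nu$ is continuous for $0\le\nu\le\sigma$, and $\mathcal I$ is weakly continuous on this weakly compact convex set.

The kernel $g=\sum_{l\ge1}|\langle d_a,d_b\rangle|^{2l}/(2l)$ is positive definite. If $\mathcal I(\nu-\nu')=0$ for two measures in this set, the Cauchy–Schwarz inequality gives $U^\nu=U^{\nu'}$, and taking Laplacians gives $\nu=\nu'$. So $\mathcal I$ is strictly convex. Define

$$J(\alpha)=\min_{0\le\nu\le\sigma,\ \nu(\mathbb D)=\alpha}\mathcal I(\nu),\qquad\Psi(f)=\max_{0\le\nu\le\sigma}\big(f\nu(\mathbb D)-\mathcal I(\nu)\big). \tag{2.10}$$

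Suppose that a positive measure $\nu$ vanishes on $\Omega_h$. By (2.8) and Cauchy–Schwarz against the uniform measure on $|a|=1-h$, we have $\mathcal I(\nu)\ge h\nu(\mathbb D)^2$. Hence

$$f\nu(\mathbb D)-\mathcal I(\nu)\le f^2/(4h). \tag{2.11}$$

Since $g\ge0$, restricting the measures in $\Psi(f)$ to $\Omega_h$ lowers the maximum by at most $f^2/(4h)$.

**Lemma 2.4.** *The derivative $F=J'$ is an increasing homeomorphism of $[0,1]$ onto $[0,2\max U^\sigma]$, and $\Psi'=F^{-1}$ on $(0,F(1))$. As $f,\alpha\downarrow0$,*
$$\Psi(f)\sim\tfrac23\kappa f^{3/2},\qquad F(\alpha)\sim\alpha^2/\kappa^2 .$$
*If $\sigma$ is radial and $\sigma(\Omega_h)=\alpha$, then $F(\alpha)=2\int_{\Omega_h}\log(1/|a|)\,d\sigma$.*

**Proof.** The function $J$ is strictly convex and lower semicontinuous, hence continuous on $[0,1]$. A measure $\nu$ is the maximizer in $\Psi(f)$ exactly when

$$2U^\nu\le f\quad\nu\text{-a.e.},\qquad2U^\nu\ge f\quad(\sigma-\nu)\text{-a.e.} \tag{2.12}$$

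So the subgradients of $J$ at $\alpha$ are the numbers $f$ for which the minimizer of mass $\alpha$ satisfies (2.12).

Suppose that $0<\alpha<1$ and that $f_1<f_2$ are both subgradients. Then $\{f_1<2U^\nu<f_2\}$ is a nonempty open set of $\sigma$-measure zero, which is impossible. At $\alpha=0$ the subgradients are the numbers $f\le0$, and at $\alpha=1$ they are the numbers $f\ge2\max U^\sigma$. Together with Legendre duality, this proves the first sentence. In the radial case, (2.8) shows that $\sigma|_{\Omega_h}$ satisfies (2.12) with the stated value of $F(\alpha)$.

Now let $h=\sqrt f\to0$ and $\beta(\theta)=h/\sqrt{w_0(\theta)}$. Let $\nu_f$ be the restriction of $\sigma$ to $\{y\le\beta(\theta)\}$, and fix $L>\max w_0^{-1/2}$. We claim that, uniformly on $\Omega_{Lh}$,

$$2U^{\nu_f}=f-w_0(\theta)(\beta(\theta)-y)_+^2+o(f). \tag{2.13}$$

By (2.5), points of $\Omega_{Lh}$ at angular distance greater than a fixed $\tau$ from $\theta$ contribute $O(h^3)$. Within that distance and for small $h$, the measure $\nu_f$ lies between the two radial measures
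$$(1\pm\varepsilon)w_0(\theta)\,\sigma_0|_{\{y'\le(1\pm\varepsilon)\beta(\theta)\}},$$
where $\varepsilon\to0$ as $\tau\to0$. In this layer the right side of (2.8) is $(1+O(h))\min(y,y')$. Since $2\int_0^\beta\min(y,y')dy'=\beta^2-(\beta-y)_+^2$, the claim follows.

For $0\le\nu\le\sigma|_{\Omega_{Lh}}$, positive definiteness and (2.13) give
$$f\nu(\mathbb D)-\mathcal I(\nu)\le\mathcal I(\nu_f)+\int(f-2U^{\nu_f})\,d\nu\le f\nu_f(\mathbb D)-\mathcal I(\nu_f)+o(h^3).$$
Integrating (2.13) gives $f\nu_f(\mathbb D)-\mathcal I(\nu_f)=\frac23\kappa h^3+o(h^3)$. The restriction to $\Omega_{Lh}$ costs at most $h^3/(4L)$. Letting $L\to\infty$ proves the formula for $\Psi$. By convexity $\Psi'(f)\sim\kappa\sqrt f$, which gives the formula for $F$. □

## 3. Asymptotic Eigenvalues

We first evaluate $\Gamma_N(s)=\log\det(I+e^sH)$. The error term remains of lower order however slowly $hR$ tends to infinity. This is why no logarithm is lost in the main theorem.

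**Theorem 3.1.** *Assume* (C1) *and* (C2). *If $h=h_N$ is bounded and $hR\to\infty$, then*
$$\Gamma_N(Nh^2)=N^2\Psi(h^2)+o(N^2h^3). \tag{3.1}$$

**Proof.** Put $s=Nh^2$ and $\Theta=N^2h^3=sNh$. Note that $s\ge(hR)^2\to\infty$. Choose $n=o(R)$ with $nh\to\infty$. Fix small $\delta,\eta>0$ and large $L,M$. Let $V$ be the union of the rows contained in $\{\delta h<y\le Lh\}$, and set
$$G=\max_{S\subset A_N\cap V}\big(s|S|-\mathcal E(S)\big),\qquad G^*=\max_{0\le\nu\le N\sigma|_V}\big(s\nu(\mathbb D)-\mathcal I(\nu)\big).$$

*Step 1: reduction to $V$.* For large $N$, each point outside $V$ lies in $\Omega_{2\delta h}$ or outside $\Omega_{Lh/2}$. By (2.3), there are at most $C\delta Nh$ nodes of the first kind. Deleting one changes $\Gamma_N(s)$ by at most $\log(1+e^s)\le2s$. By Lemma 2.1(ii), deleting those of the second kind costs at most
$$C\sqrt N+s^2/(Lh)=o(\Theta)+\Theta/L.$$
The set $V$ contains at most $CLNh=o(\Theta)$ nodes, so the remaining sum (2.7) has $e^{o(\Theta)}$ terms. Hence
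$$|\Gamma_N(s)-G|\le C(\delta+1/L)\Theta+o(\Theta).$$
Similarly, $g\ge0$ and (2.11) give $|N^2\Psi(h^2)-G^*|\le C(\delta+1/L)\Theta$. It remains to show that $G-G^*=o(\Theta)$ for fixed $\delta,L$.

*Step 2: comparison by cells.* In terms of the hyperbolic distance $d=\operatorname{artanh}\rho$, we have $g=\log\coth d$. The function $\log\min(M,\log\coth d)$ is Lipschitz on $[0,\infty)$. Cells in $V$ have hyperbolic diameter $O(1/(\delta nh))=o(1)$. So $g_M$ varies by a factor $1+o(1)$ on each product of two such cells, uniformly. Consequently, for positive measures on $V$,

$$\nu(Q)\le\nu'(Q)\text{ for all cells }Q\quad\Longrightarrow\quad\mathcal I_M(\nu)\le(1+o(1))\,\mathcal I_M(\nu'). \tag{3.2}$$

For $\nu\le N\sigma|_V$, (2.8) and (2.9) give

$$\mathcal I(\nu)\le CL^3\Theta,\qquad\mathcal I(\nu)-\mathcal I_M(\nu)\le CL^3e^{-M}\Theta. \tag{3.3}$$

Also, by (C1),

$$N\sum_{Q\subset V}|\sigma_N(Q)-\sigma(Q)|\le NLh\,\Delta_N(n)=o(Nh). \tag{3.4}$$

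*Step 3: upper bound.* Let $S\subset A_N\cap V$ have counting measure $\chi_S$. Let $\nu$ be proportional to $\sigma$ on each cell, with $\nu(Q)=\min(|S\cap Q|,N\sigma(Q))$. By (3.4), $|S|\le\nu(\mathbb D)+o(Nh)$. By (3.2) and (3.3),
$$\mathcal E(S)\ge\mathcal I_M(\chi_S)-M|S|\ge\mathcal I(\nu)-CL^3e^{-M}\Theta-o(\Theta).$$
Since $M$ is arbitrary, $G\le G^*+o(\Theta)$.

*Step 4: lower bound.* Given $\nu\le N\sigma|_V$, form $S$ by taking $\min(\lfloor\nu(Q)\rfloor,|A'_N\cap Q|)$ members of $A_N'$ from each cell. There are at most $Lhn^2=o(Nh)$ cells in $V$. So (3.4) and (C2) give
$$|S|\ge\nu(\mathbb D)-\eta LNh-o(Nh).$$
For each $a_i\in S$, the first part of (C2) gives
$$\sum_{a_j\in S,\,j\ne i}(g(a_i,a_j)-M)_+\le\int_0^{e^{-M}}C_\eta N\,4uLh\Big(4uLh+\frac1R\Big)\frac{du}u\le CC_\eta L^2e^{-M}s.$$
With (3.2) and (3.3), this yields
$$\mathcal E(S)\le\mathcal I(\nu)+CC_\eta L^3e^{-M}\Theta+o(\Theta).$$
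Let $N\to\infty$, then $M\to\infty$, then $\eta\to0$. We obtain $G\ge G^*-o(\Theta)$. □

**Theorem 3.2.** *Let $\sigma$ be as in* (2.1), *and let the nodes satisfy* (C1) *with resolution $R$.*

(a) *If $K_N=o(R)$, then*
$$\max_{k\le K_N}\Big|\frac{\lambda_k}{N\mu_k}-1\Big|\to0. \tag{3.5}$$
*In particular, $\lambda_k\sim\kappa^2N/(2k^2)$ when $k\to\infty$ and $k=o(R)$.*

(b) *Assume also* (C2). *If $k=k_N$ satisfies $kR/N\to\infty$ and $\limsup k/N<1$, then*
$$\log\frac1{\lambda_k}\sim NF\Big(\frac kN\Big). \tag{3.6}$$
*If in addition $k=o(N)$, then $\log(1/\lambda_k)\sim k^2/(\kappa^2N)$.*

**Proof.** (a) By passing to subsequences, it suffices to treat an index $k=k_N=o(R)$ that is constant or tends to infinity. Fix $\varepsilon\in(0,1/4)$ and put $j=\lfloor\varepsilon k\rfloor$. Let $\Pi$ be the projection onto $z^jH^2$, and let $X=T_{\sigma_N}-T_\sigma$. We claim that, in trace norm,

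$$\|\Pi X\Pi\|_1=o(1/k). \tag{3.7}$$

Since $\Pi d_a=\bar a^jz^jd_a$, this norm equals $\|\int W\,d(\sigma_N-\sigma)\|_1$, where $W(a)=|a|^{2j}p_a$. Take $n=\lceil\sqrt{kR}\,\rceil$ and fix $\delta\in(0,1)$. The rows meeting $\Omega_{\delta/k}$ contribute at most $C(\delta/k+1/n)$. If $a,b$ lie in one cell of any other row, say the $p$-th, then
$$\|W(a)\|_1\le Ce^{-2\varepsilon k(p-1)/n},\qquad\|W(a)-W(b)\|_1\le\frac{Ck}{\delta n}\,e^{-2\varepsilon k(p-1)/n}.$$
Each row has mass at most $C/n$ for both measures, and discrepancy at most $\Delta_N(n)/n$. Replace $W$ by one of its values on each cell and sum over the rows. This gives
$$k\|\Pi X\Pi\|_1\le C\Big(\delta+\frac kn\Big)+\frac C\varepsilon\Big(\Delta_N(n)+\frac k{\delta n}\Big).$$
Letting $N\to\infty$ and then $\delta\to0$ proves (3.7).

If $k$ is constant, choose $\varepsilon<1/k$. Then $\Pi=I$, so $\|X\|\to0$ and $\lambda_k/N\to\mu_k$.

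Suppose that $k\to\infty$. The operator $X-\Pi X\Pi$ has rank at most $2\varepsilon k$. By (3.7), only $o(k)$ eigenvalues of $\Pi X\Pi$ exceed $\varepsilon/k^2$ in modulus. So, for large $N$, $X$ is a Hermitian operator of rank at most $r=\lfloor3\varepsilon k\rfloor$ plus one of norm at most $\varepsilon/k^2$. Weyl's inequalities [4] give
$$\mu_{k+r}-\varepsilon k^{-2}\le\lambda_k/N\le\mu_{k-r}+\varepsilon k^{-2}.$$
Apply Lemma 2.3 and let $\varepsilon\to0$.

(b) We may assume that $k/N\to\alpha\in[0,1)$. Put $s=NF(k/N)$. By Lemma 2.4, $s\asymp k^2/N\to\infty$. For fixed $u>0$, apply Theorem 3.1 with $h^2=uF(k/N)$. Then $N^2h^3\asymp ks$, and
$$\frac{\Gamma_N(us)}{ks}\to\psi(u)=\begin{cases}\Psi(uF(\alpha))/(\alpha F(\alpha)),&\alpha>0,\\[2pt] \frac23u^{3/2},&\alpha=0.\end{cases}$$
In both cases $\psi'$ exists and is strictly increasing near $1$, and $\psi'(1)=1$. The functions $\Gamma_N$ are convex, so their derivatives converge too. For $u$ near $1$,

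$$\frac{\Gamma_N'(us)}k=\frac1k\sum_{j}\frac{e^{us}\lambda_j}{1+e^{us}\lambda_j}\to\psi'(u). \tag{3.8}$$

Fix a small $\varepsilon>0$. Suppose that $\lambda_k\ge e^{-(1-2\varepsilon)s}$ along a subsequence. Then the first $k$ terms of (3.8) give $\psi'(1-\varepsilon)\ge1$, which is false.

Suppose instead that $\lambda_k\le e^{-(1+2\varepsilon)s}$ along a subsequence. For $j\ge k$, compare the $j$-th terms at $u=1+\varepsilon$ and $u=1+2\varepsilon$. This gives
$$\Gamma_N'((1+\varepsilon)s)\le k+2e^{-\varepsilon s}\,\Gamma'_N((1+2\varepsilon)s)=k+o(k).$$
Hence $\psi'(1+\varepsilon)\le1$, which is also false. This proves (3.6). The last assertion follows from Lemma 2.4. □

**Remark 3.1.** Suppose that both conditions hold with $R\asymp\sqrt N$. The two ranges are then $k\ll\sqrt N$ and $k\gg\sqrt N$. If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N)$, part (b) gives the numerical rank of the dictionary:
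$$\#\{k:\lambda_k>\varepsilon\}\sim\kappa\sqrt{N\log(1/\varepsilon)}.$$

The next theorem makes no assumption on the position of the nodes.

**Theorem 3.3.** *For any $N$ nodes in $\mathbb D$ and any integer $m\ge1$,*
$$\det(I+m^mH)\le\det(I+H)^{m^2}. \tag{3.9}$$
*Let $K\le N$, and suppose that $\lambda_k\le BN/k^2$ for all $k\le K$. If $m=\lfloor K/(\pi\sqrt{BN})\rfloor\ge3$, then*
$$\lambda_K\le(e/m)^m. \tag{3.10}$$
*In particular, if $\big|\frac{4k^2-1}{2N}\lambda_k-1\big|\le\frac12$ for all $k\le K$, then $K<8\pi\sqrt N$.*

**Proof.** Color the members of $S\subset A_N$ independently and uniformly with $m$ colors, and let $S_1,\dots,S_m$ be the color classes. The mean of $\sum_c\mathcal E(S_c)$ is $\mathcal E(S)/m$. By Jensen's inequality,
$$x_S:=m^{|S|}e^{-\mathcal E(S)/m}\le\sum_{\text{colorings of }S}\ \prod_{c=1}^me^{-\mathcal E(S_c)}.$$
Summing over $S$ and using (2.7), we get $\sum_Sx_S\le\det(I+H)^m$. Since $\det(I+m^mH)=\sum_S x_S^m\le(\sum_S x_S)^m$, this proves (3.9).

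For $k>K$ we have $\lambda_k\le BN/K^2\le m^{-2}$. Concavity then gives
$$\log(1+m^m\lambda_k)\ge m^2\lambda_k\log(1+m^{m-2})\ge m^2\log(1+\lambda_k).$$
These indices can therefore be dropped from both sides of (3.9). What remains implies
$$K\log(1+m^m\lambda_K)\le m^2\sum_{k\le K}\log\Big(1+\frac{BN}{k^2}\Big)\le m^2\pi\sqrt{BN}\le mK.$$
This proves (3.10).

In the last assertion we may take $B=1$, and $\lambda_K>N/(4K^2)>1/(4\pi^2(m+1)^2)$. This contradicts (3.10) when $m\ge8$. □

**Remark 3.2.** Every measure (2.1) has $\mu_k\asymp k^{-2}$. By (3.10), the conclusion (3.5) therefore fails for every choice of nodes as soon as $K_N/\sqrt N\to\infty$.

## 4. Examples

**The polar grid.** For the nodes of Ref. 12, take $\sigma=\sigma_0$ and $R=\min(N_1,N_2)$. Each cell contains $(N_1/n+O(1))(N_2/n+O(1))$ nodes. So $\Delta_N(n)\le Cn/R$ for $n\le R$, which gives (C1).

For (C2), let $\eta\le1$ and keep the nodes with $|a|\ge\eta/2$. The discarded nodes number at most $(\eta/2+o(1))N$, and they lie outside $\Omega_{1/2}$. A kept node has at most
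$$(1+2tN_1)(1+tN_2/\eta)-1\le C_\eta Nt(t+1/R)$$
other kept nodes within distance $t$.

Thus Theorem 3.2 contains (1.2) and makes it uniform, in relative error, for $k=o(\min(N_1,N_2))$. It also gives (3.6) when $k\gg\max(N_1,N_2)$ and $\limsup k/N<1$, with
$$F(\alpha)=2\alpha+2(1-\alpha)\log(1-\alpha). \tag{4.1}$$

**Area measure.** For $w=2(1-y)$ we have $\kappa^2=2$, $\mu_k=1/(k(k+1))$ and $F(\alpha)=\alpha+(1-\alpha)\log(1-\alpha)$.

## 5. Random Dictionaries

**Theorem 5.1.** *Let $a_1,a_2,\dots$ be independent with law $\sigma$ as in* (2.1), *and let $A_N$ consist of the first $N$ of them. Almost surely, the following statements hold.*

(a) *Conditions* (C1) *and* (C2) *hold with $R=\sqrt N$. In particular,* (3.5) *holds for every $K_N=o(\sqrt N)$.*

(b) *Formula* (3.6) *holds whenever $k/\sqrt N\to\infty$ and $k\le N$. In particular, $N^{-1}\log(1/\lambda_N)\to2\max U^\sigma$.*

(c) *If $k/(\kappa\sqrt N)\to x\in(0,\infty)$, then $\lambda_k\to\Lambda(x)$.*

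*Here $\Lambda:(0,\infty)\to(0,\infty)$ is a deterministic, continuous, nonincreasing function that does not depend on $\sigma$. It satisfies*
$$\Lambda(x)\sim\frac1{2x^2}\quad(x\to0),\qquad\log\frac1{\Lambda(x)}\sim x^2\quad(x\to\infty). \tag{5.1}$$

**Proof.** We use Freedman's inequality [7]. It says that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates from its mean by $x$ or more with probability at most $2\exp(-x^2/(2v+2bx))$.

Let $Z$ be a function of the nodes, and let $W$ be a set with $\sigma(W)\le p$. Suppose that for each $i$ there is a function $Z_i$, not involving $a_i$, with $|Z-Z_i|\le c\mathbf 1_W(a_i)$. The Doob martingale of $Z$ then has increments at most $2c$, each of conditional variance at most $c^2p$. Hence, for $u>0$,

$$\mathbb P(|Z-\mathbb EZ|>uNp)\le2e^{-c'Np},\qquad c'=c'(c,u)>0. \tag{5.2}$$

Below, $Z_i$ is always obtained by deleting $a_i$, and $p\ge N^{-1/2}$. So the Borel–Cantelli lemma applies even after a union over polynomially many events. For example, counting nodes in dyadic layers shows that almost surely, for large $N$,

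$$\sigma_N(\Omega_u)\le Cu\qquad\text{for all }u\ge N^{-1/2}. \tag{5.3}$$

(a) For a row $W$, let $Z=N\sum_{Q\subset W}|\sigma_N(Q)-\sigma(Q)|$. Then $\mathbb EZ\le\sum_Q\sqrt{N\sigma(Q)}\le C\sqrt N$. Apply (5.2) with $p=\|w\|_\infty/n$ to all rows and all $n\le\sqrt N$. This gives $\Delta_N(n)\le Cn/\sqrt N+o(1)$ uniformly in $n\le\sqrt N$, and (C1) follows.

For (C2), fix a rational $\tau\in(0,1/2)$. Keep the nodes with $|a|\ge\tau$ that have no other node within distance $\tau/\sqrt N$. By packing, a kept node has at most $9Nt^2/\tau^2$ other kept nodes within distance $t$.

Let $Z$ count the discarded nodes in $\Omega_h$, where $N^{-1/2}\le h\le1$. The area density of $\sigma$ on $|a|\ge\tau/2$ is at most $C/\tau$, so $\mathbb EZ\le C\tau Nh$. By packing again, deleting $a_i$ changes $Z$ by at most an absolute constant. It has no effect unless $a_i\in\Omega_{2h}$. Applying (5.2) at dyadic values of $h$, we find that eventually $Z\le C\tau Nh$ for all these $h$. Since $\tau$ is arbitrary, (C2) follows.

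(b) By Cauchy's formula,
$$\lambda_N^{-1}\le\operatorname{tr}H^{-1}=\sum_i\exp\Big(2\sum_{j\ne i}g(a_i,a_j)\Big).$$
Given $a_i$, the inner summands are independent with mean $U^\sigma(a_i)$. By (2.9) they have uniformly exponential tails. Chernoff's bound and the Borel–Cantelli lemma give
$$\limsup N^{-1}\log(1/\lambda_N)\le2\max U^\sigma=F(1).$$
This is the required upper bound when $k/N\to1$. The lower bound follows by applying Theorem 3.2(b) at $\lfloor\alpha N\rfloor$ and letting $\alpha\uparrow1$. All other cases reduce to Theorem 3.2(b) along subsequences.

(c) *Step 1: a universal limit measure.* We use subadditivity, as in the standard construction of a density of states [8]. Fix $t>0$, and take a Poisson process of intensity $v/(2\pi)$ in the upper half-plane. Define
$$D(v,\ell,L)=\mathbb E\log\sum_St^{|S|}\prod_{\{z,z'\}\subset S}\Big|\frac{z-z'}{z-\overline{z'}}\Big|^2,$$
where $S$ runs over the sets of points of the process in $[0,2\pi\ell]\times(0,L]$, and the product is over pairs of distinct points.

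Every factor in the product is at most $1$. So $D$ is subadditive in $\ell$, and $0\le D\le v\ell L\log(1+t)$. It is also nondecreasing in $\ell$ and $L$, and dilation gives $D(v,\ell,L)=D(1,\sqrt v\,\ell,\sqrt v\,L)$. Thus the limits
$$\varphi_L(t)=\lim_{\ell\to\infty}D(1,\ell,L)/\ell,\qquad\varphi(t)=\lim_{L\to\infty}\varphi_L(t)\in[0,\infty]$$
exist, and they do not involve $\sigma$.

Let $Z=\log\det(I+tH)$. Let $Z_L$ be the same quantity for the nodes in $\Omega_h$, where $h=L/\sqrt N$ and $L\ge1$. Cut $\Omega_h$ into $\lfloor\sqrt N/\ell\rfloor$ equal sectors, and let $Z_{L,\ell}$ be the sum of the corresponding quantities for the sectors. Lemma 2.1(i) and (2.6) give, for large $N$,

$$0\le\mathbb EZ_{L,\ell}-\mathbb EZ_L\le Ct^2L^4\sqrt N\,\ell^{-1}\log(2+2\ell). \tag{5.4}$$

Consider the sector containing a fixed angle $\theta$, and let $\theta_*$ be its initial angle. Rescale its nodes by $(y',\theta')\mapsto\sqrt N(\theta'-\theta_*+iy')$. They converge in law to the Poisson process with $v=w_0(\theta)$ in the above rectangle, and $\rho$ converges to $|z-z'|/|z-\overline{z'}|$.

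The sector's contribution is at most $\log(1+t)$ times its number of nodes, and this number has a uniformly bounded second moment. By (2.7), uniform integrability and bounded convergence,
$$\frac{\mathbb EZ_{L,\ell}}{\sqrt N}\to\int_0^{2\pi}\frac{D(w_0(\theta),\ell,L)}\ell\,\frac{d\theta}{2\pi}.$$
Let $\ell\to\infty$, using (5.4), and then apply (5.2) to $Z_L$ with $c=\log(1+t)$. Almost surely,
$$\frac{Z_L}{\sqrt N}\to\int_0^{2\pi}\sqrt{w_0(\theta)}\ \varphi_{L\sqrt{w_0(\theta)}}(t)\,\frac{d\theta}{2\pi}.$$

By (5.3) and Lemma 2.1(ii), $\limsup_N(Z-Z_L)/\sqrt N\to0$ as $L\to\infty$. Monotone convergence now gives $Z/\sqrt N\to\kappa\varphi(t)$ almost surely.

Concavity of $\log\det$ gives $\mathbb EZ_L\le P(tN\sigma)$. Hence $\varphi(t)\le\pi\sqrt{t/2}$ by Lemma 2.3. The function $\varphi$ is a limit of concave functions, so it is continuous. By monotonicity in $t$, the convergence therefore holds almost surely for all $t$ at once.

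Lemma 2.2 now provides a measure $\xi$, independent of $\sigma$, such that almost surely

$$\frac{\#\{k:\lambda_k>\lambda\}}{\kappa\sqrt N}\to\Phi(\lambda):=\xi((\lambda,\infty)) \tag{5.5}$$

at all continuity points of $\Phi$.

*Step 2: $\Phi$ is strictly decreasing.* Since $\xi$ is universal, we may take $\sigma=\sigma_0$. Fix $\lambda>0$ and $0<\varepsilon<\lambda/2$. We show that $\xi((\lambda-2\varepsilon,\lambda+2\varepsilon))>0$.

There are distinct points $b_1,\dots,b_r$ whose Gram matrix has the eigenvalue $\lambda$. For $\lambda=1$, take one point. For $\lambda<1$, take two points with $|\langle d_{b_1},d_{b_2}\rangle|=1-\lambda$. For $\lambda>1$, take $r>\lambda$; by continuity the largest eigenvalue assumes every value in $(1,r)$.

Choose a unit vector $f=\sum\beta_id_{b_i}$ with $\sum p_{b_i}f=\lambda f$. Choose disjoint closed disks $B_i\subset\mathbb D$ centered at $b_i$, so small that $\sum_i\|p_{b_i'}-p_{b_i}\|\le\varepsilon/8$ whenever $b_i'\in B_i$. For the rest of this step, constants may depend on these choices.

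Let $\gamma>0$ be small, and put
$$n=\lfloor\sqrt N\rfloor,\qquad u=\gamma/\sqrt N,\qquad j=\lfloor\sqrt{N/\gamma}\rfloor.$$
For $1\le q\le n$, consider the disk automorphism
$$\phi_q(z)=e^{2\pi iq/n}\frac{z+1-u}{1+(1-u)z}.$$
It induces a unitary operator on $H^2$ that sends each $d_b$ to a unimodular multiple of $d_{\phi_q(b)}$. Let $f_q$ be the image of $f$, and let $e_q$ be the projection of $f_q$ onto $z^jH^2$. On $\phi_q(B_i)$ we have $y\asymp u$, and $\sigma_0(\phi_q(B_i))\asymp u^2$. Since $1-|a|^{2j}\le2jy$, it follows that $\|f_q-e_q\|\le C\gamma^{1/4}$.

With probability at least $c_\gamma>0$, for large $N$, each of the $r$ sets $\phi_q(B_i)$ contains exactly one node. Condition on this event. Write $T=NT_{\sigma_N}=T'+T''$, where $T'$ comes from these $r$ nodes. Then
$$\|(T'-\lambda)e_q\|\le\varepsilon/8+C\gamma^{1/4}.$$
The other nodes are independent. Their law $\sigma'$ is $\sigma_0$ conditioned to avoid $W=\bigcup_i\phi_q(B_i)$. Since $\|T_{\sigma_0}e_q\|\le j^{-2}$, the conditional expectation satisfies
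$$\mathbb E\|T''e_q\|^2\le N\langle T_{\sigma'}e_q,e_q\rangle+N^2\|T_{\sigma'}e_q\|^2\le\frac{2N}{j^2}+4N^2\big(j^{-2}+\sigma_0(W)\big)^2\le C\gamma.$$

Call $q$ *good* if $\|(T-\lambda)e_q\|\le\varepsilon/2$. For small fixed $\gamma$ we have $\|e_q\|^2\ge3/4$, and by Markov's inequality each $q$ is good with probability at least $c_\gamma/2$. Let $E$ be the spectral projection of $T$ for $[\lambda-\varepsilon,\lambda+\varepsilon]$. For good $q$ we have $\|(I-E)e_q\|\le1/2$, so $\|Ee_q\|^2\ge1/2$.

The kernels at the $n$ equally spaced rotations of a point $a$ have a circulant Gram matrix of norm
$$n(1-|a|^2)/(1-|a|^{2n})\le|a|^{-2n}.$$
For $a=\phi_n(b_i)$ and small $\gamma$, this is at most $2$. Hence, for all $x\in H^2$,
$$\sum_q|\langle x,e_q\rangle|^2\le2\Big(\sum_i|\beta_i|\Big)^2\|x\|^2.$$
Summing over an orthonormal basis of the range of $E$, we find that the number of good indices is at most $C\operatorname{rank}E$.

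Suppose that $\xi((\lambda-2\varepsilon,\lambda+2\varepsilon))=0$. Then (5.5) gives $\operatorname{rank}E=o(\sqrt N)$ almost surely. The proportion of good indices then tends to zero almost surely, and so does its mean. But the mean is at least $c_\gamma/2$, a contradiction.

*Step 3: the profile.* Put $\Lambda(x)=\inf\{\lambda>0:\Phi(\lambda)\le x\}$. Since $\Phi$ decreases strictly to zero, $\Lambda$ is finite, nonincreasing and continuous, and (5.5) gives $\lambda_k\to\Lambda(x)$.

Suppose that one of the relations (5.1) fails along a sequence $x_i$ tending to $0$ or to $\infty$. Fix a realization for which (a) and (5.5) hold. Choose $N_i\to\infty$ sufficiently fast, and put $k_i=\lceil x_i\kappa\sqrt{N_i}\,\rceil$. Then $k_i\to\infty$ and $k_i=o(N_i)$, and the eigenvalues $\lambda_{k_i}$ violate Theorem 3.2(a) or (b), respectively. This proves (5.1). In particular $\Lambda(x)>0$ for large $x$, and hence for all $x$. □

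**Remark 5.1.** For $\sigma=\sigma_0$, Theorem 5.1 and (4.1) give (1.3). In particular, the smallest eigenvalue is almost surely $e^{-(2+o(1))N}$.
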